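# The Price of Discretizing Langevin Dynamics for Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the Langevin diffusion quickly minimizes a smooth non-convex function. How many gradient evaluations does an algorithm need to do the same? Chen, Sekhari and Sridharan showed that a dimension-free number suffices when a Lyapunov potential of the diffusion has three well-behaved derivatives. We answer the question with no assumption on the potential.

If the diffusion at inverse temperature $\beta$ succeeds in polylogarithmic time with probability $1-e^{-K}$, the optimal number of gradients with noise variance $\sigma^2$ is
$$\widetilde\Theta\big((\beta/K)^{1/3}+\sigma^2\beta/K\big).$$
At the usual temperature $\beta\asymp d/\epsilon$ and constant confidence, this is $(d/\epsilon)^{1/3}$ exact gradients or $d/\epsilon$ stochastic gradients. The upper bound comes from a new discretization that has order $3/2$ in law for every smooth objective, with optimal dimension dependence. The lower bound holds for all randomized algorithms, even on dissipative functions that the diffusion minimizes from every initialization.

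## 1 Introduction

We want to minimize a possibly non-convex function $F:\mathbb R^d\to\mathbb R$ using exact or stochastic gradients. We normalize $\min F=0$, and the goal is to reach the set $\mathcal A_\epsilon=\{w:F(w)\le\epsilon\}$. A standard method is *Stochastic Gradient Langevin Dynamics* (SGLD),
$$w_{i+1}=w_i-\eta g_i+\sqrt{2\eta/\beta}\,Z_i ,\tag{1}$$
where $g_i$ estimates $\nabla F(w_i)$ and $Z_i$ is a standard Gaussian. It discretizes the *Langevin diffusion*
$$\mathrm dw(t)=-\nabla F(w(t))\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB(t).\tag{2}$$
Even for a quadratic, accuracy $\epsilon$ requires $\beta\gtrsim d/\epsilon$. Any dependence on $\beta$ is therefore a dependence on dimension.

The diffusion is usually easier to understand than an algorithm, so one would like its success to transfer to discrete time. Raginsky et al. (2017) obtained such a transfer through sampling. Zhang et al. (2017) studied hitting times directly, and De Sa et al. (2022) studied the analogous question for gradient flow.

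Chen, Sekhari and Sridharan (2024), henceforth CSS, proposed a transfer through Lyapunov potentials. In their Section 3, success of (2) yields a *dimension-free* rate for (1), provided that the first three derivatives of the potential obey self-bounding inequalities. The potential is built from the diffusion's own convergence behavior, so this hypothesis is hard to check from $F$. This leaves the basic question open.

> If we know only that $F$ is smooth and that the diffusion minimizes it, what does it cost to minimize $F$?

### 1.1 Our Contributions

Let $F$ be $1$-smooth with initial value at most $F_0$. Suppose (2) reaches $\mathcal A_\epsilon$ by time $T$ with probability at least $1-e^{-K}$. Full statements are in Section 2.2.

1. **Theorem 2.1.** We give a discretization of (2) with $O(\log^2(1/\eta))$ gradients per step. With exact gradients, its squared error in law is $\widetilde O(\eta^3(\beta F_0+dT))$. It needs no convexity, isoperimetry or higher derivatives.
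2. **Theorem 2.2.** This scheme reaches $\mathcal A_{2\epsilon}$ with
$$\widetilde O\left(T+T\Big(\frac{\beta F_0+dT}{K}\Big)^{1/3}+\frac{\beta\sigma^2T^2}{K}\right)$$
gradients. No potential appears in the hypotheses.
3. **Theorem 2.3.** For polylogarithmic $T$, this bound is optimal up to logarithms. The hard functions are dissipative, and the diffusion minimizes them from *every* initialization.
4. **Section 3.** These results locate the source of dimension-free rates. A Lipschitz potential forces $K\gtrsim\beta\epsilon$. When $K/\beta\to0$, no algorithm has a dimension-free rate that is polynomial in $T$.

| Setting | Our result | From earlier methods |
|---|---|---|
| Exact gradients | $\widetilde\Theta(d^{1/3})$ | $\widetilde O(d^{1/2})$ by randomized midpoints |
| Stochastic gradients, $\sigma\asymp1$ | $\widetilde\Theta(d)$, attained by SGLD | $\widetilde O(d)$ by Girsanov's theorem and minibatches |

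*Table 1: Gradient complexity for constant $\epsilon,F_0,K$, with $\beta\asymp d$ and polylogarithmic $T$. We know of no earlier polynomial lower bound in either row.*

We now compare with the literature in more detail.

1. *Discretization.* Our scheme refines the randomized midpoint method of Shen and Lee (2019). For the diffusion (2), the analysis of that method by Altschuler and Chewi (2024) has dimension dependence $\sqrt d$. Its pathwise error has order one, the classical barrier for additive noise (Clark and Cameron, 1980). Approximating in law to pass such barriers is an idea of Davie (2014). Hiding errors inside the Gaussian noise is used by Das et al. (2023), Kandasamy and Nagaraj (2024), and Srinivasan and Nagaraj (2025). Our new ingredient is Lemma 5.2, which makes high-order quadrature effective for a drift that is only Lipschitz.
2. *Sampling.* Well-conditioned equilibria can now be sampled with $d^{o(1)}$ exact gradients (OpenAI, 2026; Guo et al., 2026; Zou and Wang, 2026). Theorem 2.3 shows that following the diffusion away from equilibrium is polynomially harder. Under a Poincaré inequality, the sampling bounds of Guo et al. (2026) and Chen et al. (2026) are linear in the initial Rényi divergence. That divergence can be of order $\beta F_0$ even when $T$ is small.
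3. *Lower bounds.* The exponent $3/2$ is familiar from randomized integration of ordinary differential equations (Heinrich and Milla, 2008) and of underdamped Langevin dynamics (Cao et al., 2021). Those bounds, like the step-size bound of Elkabetz and Cohen (2021), concern tracking one trajectory. An optimizer may abandon a trajectory and restart anywhere, and our construction has to prevent it from gaining by doing so. We build on the zero-chains of Carmon et al. (2020).

We do not determine the optimal dependence on large $T$. We also leave open whether a Lipschitz Hessian lowers the exact-gradient exponent.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The symbols $W_2$ and $\mathrm{KL}$ denote the Wasserstein distance and the relative entropy between laws. The letters $C,c$ denote positive universal constants that may change from line to line. The notations $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

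## 2 From the Diffusion to Gradient Queries

**Definition 2.1.** The diffusion (2) is *$(T,K,\epsilon)$-successful from $w_0$* if, started at $w_0$, it visits $\mathcal A_\epsilon$ during $[0,T]$ with probability at least $1-e^{-K}$.

An algorithm *reaches* a set if one of its query points lies in that set. A final output counts as a query.

### 2.1 Our Strategy

**The upper bound.** If a process has relative entropy much smaller than $K$ with respect to a successful diffusion, then it also succeeds. So it is enough to keep the algorithm near such a process.

One step must approximate the integral of the drift along a Brownian path. We split the integrand into its conditional mean given the endpoint, and a fluctuation. The fluctuation is a Lipschitz function of Gaussian variables, and the Gaussian increment hides it. The conditional mean is nearly analytic in time, because it is close to a product of two self-adjoint semigroups applied to the drift. Polynomial interpolation then integrates it accurately, and one extra random node removes the bias.

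**The lower bound.** We use many blocks of coordinates. Each block looks like a quadratic bowl, except inside a narrow hidden cone where the function falls away. A tiny push along the axis of the cone starts an exponentially growing descent.

The blocks form a chain, and each one reveals the axis of the next. An algorithm needs one query per block. The diffusion moves faster, because we also arrange the blocks in a binary tree. While a block descends, it passes many small cells, and each cell gives the parent block a noisy push. The diffusion adds up all these pushes and recovers the parent's axis, whereas a query reads only one cell.

The diffusion therefore climbs the tree in logarithmically many stages. The function value available to a block must grow eightfold at each level, while the number of blocks only doubles. This gives the exponent $1/3$.

### 2.2 Results

**Assumption 2.1.** $\nabla F$ is $1$-Lipschitz, $\min F=0$, and $F(w_0)\le F_0$.

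For an $L$-smooth function, rescaling replaces $T$ by $LT$ and $\sigma^2$ by $\sigma^2/L$.

**Assumption 2.2.** A query at $w$ uses fresh randomness and returns $g$ with $\mathbb Eg=\nabla F(w)$ and $\mathbb E|g-\nabla F(w)|^2\le\sigma^2$.

We first describe the quadrature rule. Given a small step size $\eta$, put $p=\lceil\log_2(1/\eta)\rceil$. Let $i_0$ be the first index with $\frac12(6/7)^{i_0}\le\eta$. Cut $[0,1]$ at the points $\frac12(6/7)^i$ and $1-\frac12(6/7)^i$ for $0\le i\le i_0$. Let $\mathcal If$ be the interpolant of $f$ at $p+1$ Chebyshev nodes on each piece. For $U\in[0,1]$ define
$$Q_Uf=\int_0^1\mathcal If(\alpha)\,\mathrm d\alpha+f(U)-\mathcal If(U).$$
The Lebesgue constant of Chebyshev interpolation is at most $p+1$. Hence the rule has three properties.

- **(Q1)** It is a weighted sum of $O(p^2)$ values of $f$, with total absolute weight at most $\Lambda:=2p+3$.
- **(Q2)** For every $U$, it integrates exactly any function that is a polynomial of degree at most $p$ on each piece.
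- **(Q3)** For uniform $U$, we have $\mathbb E\,Q_Uf=\int_0^1f$.

**Algorithm 1.** At step $i$:

1. Query $w_i$ to obtain $g$.
2. Draw a uniform $U\in[0,1]$ and a fresh Brownian motion $B$.
3. For each node $\alpha$ of $Q_U$, query $w_i-\alpha\eta g+\sqrt{2/\beta}\,B(\alpha\eta)$ to obtain $G(\alpha)$.
4. Set $w_{i+1}=w_i-\eta\,Q_UG+\sqrt{2/\beta}\,B(\eta)$.

**Theorem 2.1 (Simulation).** *Suppose Assumptions 2.1 and 2.2 hold, $\eta\le c$, and $T=n\eta\ge1$. Define*
$$\mathcal E=\begin{cases}\log^3(1/\eta)\,\big[\eta^3(\beta F_0+dT)+\eta\beta\sigma^2T\big]&\text{for Algorithm 1},\\ \eta^2\beta F_0+\eta(d+\beta\sigma^2)T&\text{for SGLD}.\end{cases}$$
*The iterates can be coupled with a continuous process $y$ started at $w_0$ such that*
$$\mathrm{KL}\big((y(t))_{t\le T}\,\big\|\,(w(t))_{t\le T}\big)\le C\mathcal E,\qquad \max_{i\le n}\mathbb E|w_i-y(i\eta)|^2\le C\mathcal E/\beta .$$

**Theorem 2.2 (Optimization).** *Suppose Assumptions 2.1 and 2.2 hold, $T\ge1$, $\beta\ge d/\epsilon$, and $4\le K\le\beta\epsilon$. Suppose the diffusion is $(T,K,\epsilon)$-successful from $w_0$. Put*
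$$H=2+\Big(\frac{\beta F_0+dT}{K}\Big)^{1/3}+\frac{\beta\sigma^2T}{K}.$$
*With a suitable step size, Algorithm 1 reaches $\mathcal A_{2\epsilon}$ with probability at least $3/4$ using at most $CTH\log^5H$ queries. SGLD has the same guarantee using at most*
$$CT\left(1+\sqrt{\beta F_0/K}+(d+\beta\sigma^2)T/K\right)$$
*queries.*

**Theorem 2.3 (Lower bound).** *Let $K\ge4$. Put $\Gamma=\beta F_0/K$ and $\ell=\log(2+\Gamma+\beta\sigma^2/K)$. Assume*
$$\Gamma\ge C\ell^3,\qquad d\ge\Gamma^{1/3},\qquad \epsilon\ge C\big(d/\beta+\ell F_0\Gamma^{-2/3}\big).$$
*For every randomized algorithm there are a function $F$ satisfying Assumption 2.1 with $w_0=0$, and an oracle with additive Gaussian noise satisfying Assumption 2.2, such that the following hold.*

1. *$F$ is dissipative: $\langle w,\nabla F(w)\rangle\ge c|w|^2-CF_0$.*
2. *From every $w\in\mathbb R^d$, the diffusion is $(T_w,K,\epsilon)$-successful, where $T_w=C\ell^2+C\log(1+|w|/\sqrt{F_0})$.*
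3. *With probability at least $9/10$, the algorithm does not reach $\mathcal A_{F_0/2}$ within*
$$\frac c\ell\left(\Big(\frac{\beta F_0}K\Big)^{1/3}+\frac{\beta\sigma^2}K\right)$$
*queries.*

*When $\sigma=0$, this remains true if the oracle also returns function values.*

Together the two bounds determine the complexity at the standard temperature.

**Corollary 2.4.** *Let $d$ be large, $1/d\le\epsilon\le1/4$, $\sigma\le1$, and $\beta=Cd/\epsilon$. Consider the $1$-smooth functions with $\min F=0$ and $F(0)\le1$ for which the diffusion is $(C\log^2d+C\log(1+|w|),4,\epsilon)$-successful from every $w$. The minimax number of queries needed to reach $\mathcal A_{2\epsilon}$ with probability $3/4$ is*
$$\widetilde\Theta\big((d/\epsilon)^{1/3}+\sigma^2d/\epsilon\big).$$
*SGLD attains this rate when $\sigma\asymp1$.*

**Proof.** Here $\Gamma=\beta/4\le Cd^2$ and $\ell\asymp\log d$. For large $d$ we have $\ell\Gamma^{-2/3}=4\ell\Gamma^{1/3}/\beta\le d/\beta$. So Theorems 2.2 and 2.3 both apply. ∎

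## 3 Dimension-Free Rates from Lyapunov Potentials

Following CSS, call a $C^2$ function $\Phi\ge1$ a *Lyapunov potential of rate $\lambda$* if
$$\langle\nabla\Phi,\nabla F\rangle\ge\lambda\Phi+\tfrac1\beta\Delta\Phi\quad\text{outside }\mathcal A_\epsilon .$$
Then $e^{\lambda t}\Phi(w(t))$, stopped on entering $\mathcal A_\epsilon$, is a supermartingale. So the diffusion is $(T,K,\epsilon)$-successful from $w_0$ whenever
$$T\ge\big(K+\log\Phi(w_0)\big)/\lambda.\tag{3}$$
Theorem 2.2 therefore turns any Lyapunov potential into a discrete-time rate, with no bound on its derivatives. The next result shows what a derivative bound adds. The admissible potentials of CSS satisfy its drift inequality.

**Corollary 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\beta\ge\max(d,4)/\epsilon$. Let $\Psi\ge0$ be $C^2$ and $G$-Lipschitz, with $\langle\nabla\Psi,\nabla F\rangle\ge\epsilon+\frac1\beta\Delta\Psi$ outside $\mathcal A_\epsilon$. Put $P=\max(\Psi(w_0),2G^2,\epsilon)$. Then the diffusion is $(4P/\epsilon,\beta\epsilon,\epsilon)$-successful from $w_0$. Algorithm 1 reaches $\mathcal A_{2\epsilon}$ with probability at least $3/4$ using*
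$$\widetilde O\big(P(F_0+P)^{1/3}\epsilon^{-4/3}+\sigma^2P^2\epsilon^{-3}\big)$$
*queries, with no dependence on $d$ or $\beta$.*

**Proof.** By the chain rule, $\Phi=\exp(\beta\epsilon\Psi/(2G^2))$ is a Lyapunov potential of rate $\beta\epsilon^2/(4G^2)$. Apply (3) with $K=\beta\epsilon$, and then Theorem 2.2. ∎

A regular potential thus certifies that the diffusion fails with probability exponentially small in the dimension. Conversely, fix $F_0$ and $\epsilon\le F_0/4$, take $\beta=Cd/\epsilon$, and let $\beta/K\to\infty$. Theorem 2.3 gives functions with $T=O(\log^2(\beta/K))$ that need $(\beta/K)^{1/3-o(1)}$ queries. This exceeds every polynomial in $T$.

## 4 Setup for the Proofs

For the upper bounds we rescale space. Put
$$x=\sqrt{\beta/2}\,w,\qquad V(x)=\tfrac\beta2F(w),\qquad b=-\nabla V.$$
The diffusion becomes $\mathrm dX=b(X)\,\mathrm dt+\mathrm dB$, and $b$ is $1$-Lipschitz. The oracle estimates $b$ with variance at most $s^2:=\beta\sigma^2/2$. Since $V\ge0$ is $1$-smooth, $|b|^2\le2V$, and hence $\sqrt{2V}$ is $1$-Lipschitz.

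For a density $\rho$, write $J(\rho)=4\int|\nabla\sqrt\rho|^2$ for its Fisher information. It does not increase under convolution. We use the following standard facts.

- **Gaussian inequalities** (Bakry et al., 2014). For $\gamma_\theta=N(0,\theta I)$ and any law $\rho$,
$$W_2^2(\rho,\gamma_\theta)\le2\theta\,\mathrm{KL}(\rho\|\gamma_\theta)\le\theta^2\,\mathbb E_\rho|\nabla\log(\rho/\gamma_\theta)|^2.\tag{4}$$
- **Girsanov's bound** (see Lehec, 2013). Adding an adapted drift $u$ to the diffusion produces a path law whose relative entropy with respect to the original is at most $\frac12\mathbb E\int|u|^2\mathrm dt$.
- **Reversible semigroups** (Bakry et al., 2014). For a smooth positive probability density $\rho$, the diffusion with drift $\frac12\nabla\log\rho$ does not explode and is reversible for $\rho$. By the spectral theorem, its semigroup $S_z$ extends to a holomorphic family of contractions of $L^2(\rho)$ on $\operatorname{Re}z>0$.
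- **Pinelis's inequality** (Pinelis, 1994). Take $n$ independent centered vectors of norm at most $2$. The probability that some partial sum has norm at least $t$ is at most $2e^{-t^2/(8n)}$.

## 5 Proofs of the Upper Bounds

### 5.1 One Step

The first lemma says that a Gaussian increment hides a Lipschitz fluctuation.

**Lemma 5.1.** *Let $Z\in\mathbb R^d$ and $\Xi$ be independent standard Gaussian vectors. Let $f(Z,\Xi)\in\mathbb R^d$ be $\theta$-Lipschitz with $\theta\le1$, and put $\bar f(z)=\mathbb Ef(z,\Xi)$. Then*
$$W_2\big(Z+f(Z,\Xi),\,Z+\bar f(Z)\big)\le3\theta^{3/2}\sqrt d .$$

**Proof.** Write $Z=Z_1+Z_2$ with independent Gaussian summands and $Z_2\sim\gamma_\theta$. Replacing $Z$ by $Z_1$ inside $f$ and inside $\bar f$ costs at most $2\theta^{3/2}\sqrt d$ in total.

Now condition on $Z_1$. Put $e=f(Z_1,\Xi)-\bar f(Z_1)$ and $Y=Z_2+e$. The Gaussian Poincaré inequality, applied to each coordinate, gives $\mathbb E|e|^2\le\theta^2d$. The density $\rho$ of $Y$ satisfies $\nabla\log(\rho/\gamma_\theta)(Y)=\mathbb E[e|Y]/\theta$. So (4) gives
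$$W_2^2(Y,Z_2)\le\mathbb E\big|\mathbb E[e|Y]\big|^2.$$
The vector $e$ is a centered $\theta$-Lipschitz function of $\Xi$. Applying (4) to the conditional law of $\Xi$ gives
$$|\mathbb E[e|Y]|^2\le2\theta^2\,\mathrm{KL}\big(\mathrm{Law}(\Xi|Y)\,\|\,\mathrm{Law}(\Xi)\big).$$
The mean of this relative entropy is the mutual information between $\Xi$ and $Y$, which is at most $\mathbb E|e|^2/(2\theta)$. Hence $W_2^2(Y,Z_2)\le\theta^3d$. ∎

Define the conditional mean of the integrand and its quadrature error by
$$\phi_x(\alpha)=\mathbb E[b(x+B_{\alpha\eta})\mid B_\eta],\qquad \mathsf q(x)=\Big\|Q_U\phi_x-\int_0^1\phi_x\Big\|_2 .$$
The norm averages over $B_\eta$ and $U$. By (Q1), $\mathsf q$ is $(\Lambda+1)$-Lipschitz. Subtracting the constant $b(x)$ from $\phi_x$ shows that $\mathsf q\le(\Lambda+1)\sqrt{\eta d}$. The next lemma gains a further factor $\sqrt\eta$ when $x$ is spread out.

**Lemma 5.2.** *For every density $\rho$ with finite second moment,*
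$$\|\mathsf q\|_{L^2(\rho)}\le C\Lambda\eta\,\big(\sqrt d+\sqrt{J(\rho)}+\|b\|_{L^2(\rho)}\big).$$

**Proof.** Denote the sum in parentheses by $D$. Put $Z=B_\eta/\sqrt\eta$, and view $\phi(\alpha)$ as a function of $(x,Z)$ in $\mathcal H=L^2(\rho\otimes\gamma_1;\mathbb C^d)$. By (Q1) and (Q2), it suffices to approximate $\phi$ on each piece, uniformly within $C\eta D$, by a polynomial of degree at most $p$ with coefficients in $\mathcal H$.

The two end pieces have length at most $\eta$. There the constants $\phi(0)$ and $\phi(1)$ have error at most $\eta\sqrt d$.

Consider another piece, with midpoint $a$. Its half-length is $\min(a,1-a)/13\le a(1-a)/6$. Choose $t\in(0,1)$ with $t(1+t)/2=a$. Let $\mathbb D$ be the open complex disc with diameter $[t^2,t]$. Its center is $a$ and its radius is
$$\frac{t(1-t)}2=\frac{2a(1-a)}{(1+t)(2+t)}\ge\frac{a(1-a)}3.$$
So the piece lies in the concentric disc of half the radius.

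Let $\rho'=\rho*\gamma_{\eta t^2}$, let $P_vf=f*\gamma_v$, and define
$$M_rf(x,Z)=\mathbb E_\Xi\, f\big(x+t\sqrt\eta\,(rZ+\sqrt{1-r^2}\,\Xi)\big).$$
The map $M_1:L^2(\rho')\to\mathcal H$ is an isometry. By Mehler's formula, $M_rf$ is obtained from $M_1f$ by multiplying its Hermite component of degree $n$ in $Z$ by $r^n$. Thus $M_r$ is a holomorphic family of contractions on $|r|<1$.

Given $Z$, the vector $B_{\alpha\eta}$ is Gaussian with mean $\alpha\sqrt\eta Z$ and covariance $\eta\alpha(1-\alpha)I$. Therefore
$$\phi(\alpha)=M_{\alpha/t}\,P_{\eta(\alpha-t^2)}\,b\qquad(t^2\le\alpha\le t).$$

Let $S$ be the reversible semigroup of $\rho'$. Run its stationary diffusion and a Brownian motion from the same point with the same noise. Since $b$ is $1$-Lipschitz,
$$\|P_vb-S_vb\|_{L^2(\rho')}\le\tfrac v2\sqrt{J(\rho')}\le\tfrac v2\sqrt{J(\rho)}.$$
So on the piece, $\phi(\alpha)$ is within $\eta D$ of
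$$\widetilde\phi(\alpha)=M_{\alpha/t}\,S_{\eta(\alpha-t^2)}\,b .$$
On $\mathbb D$ we have $|\alpha|<t$ and $\operatorname{Re}\alpha>t^2$. Hence $\widetilde\phi$ is holomorphic on $\mathbb D$, with norm at most $\|b\|_{L^2(\rho')}\le D$. By Cauchy's estimate, its Taylor polynomial of degree $p$ at $a$ has error at most $2^{-p}D\le\eta D$ on the piece. ∎

Let $X^x$ be the diffusion started at $x$, and let $\widehat X^x$ be the result of one algorithmic step from $x$. Define the local errors
$$\mathsf m(x)=|\mathbb E\widehat X^x-\mathbb EX^x_\eta|,\qquad\mathsf w(x)=W_2(\widehat X^x,X^x_\eta).$$

**Lemma 5.3.** *For Algorithm 1,*
$$\mathsf m\le C\big(\eta^3|b|+\eta^{5/2}\sqrt d+\Lambda\eta^2s\big),\qquad \mathsf w\le C\Lambda^{3/2}\big(\eta^2|b|+\eta^2\sqrt d+\eta s\big)+\eta\,\mathsf q .$$
*For SGLD, $\mathsf m\le C(\eta^2|b|+\eta^{3/2}\sqrt d)$ and $\mathsf w\le C(\eta^2|b|+\eta^{3/2}\sqrt d+\eta s)$.*

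**Proof.** For $t\le\eta$, Grönwall's inequality and one further integration give
$$\begin{aligned}\|X^x_t-x\|_2&\le C\big(\eta|b(x)|+\sqrt{\eta d}\big),\\ \|X_t^x-x-tb(x)-B_t\|_2&\le C\eta\big(\eta|b(x)|+\sqrt{\eta d}\big).\end{aligned}\tag{5}$$
The second line proves the claims for SGLD.

In Algorithm 1, oracle noise at the nodes adds a centered term of norm at most $\Lambda\eta s$. Noise in the first query changes the step by at most $\Lambda\eta^2s$. Both norms are in $L^2$. So we may assume $s=0$.

By (Q3),
$$\mathbb E\widehat X^x=x+\int_0^\eta\mathbb E\,b\big(x+tb(x)+B_t\big)\,\mathrm dt.$$
Together with (5), this proves the bound on $\mathsf m$.

Put $h(\alpha)=b(x+B_{\alpha\eta})$. Up to $L^2$ errors of at most $C\Lambda\eta^2(|b(x)|+\sqrt d)$, the vectors $X^x_\eta$ and $\widehat X^x$ equal
$$x+B_\eta+\eta\int_0^1h\qquad\text{and}\qquad x+B_\eta+\eta\,Q_Uh .$$
Fix $U$. The Brownian values at the nodes can be written as $\sqrt\eta\,A_\alpha(Z,\Xi)$, where $Z=B_\eta/\sqrt\eta$ and each $A_\alpha$ is linear with norm at most one. So the second vector is $x+\sqrt\eta\,(Z+f(Z,\Xi))$ for a $\Lambda\eta$-Lipschitz function $f$.

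By Lemma 5.1, replacing $h$ by $\phi_x$ in the second vector costs at most $3\Lambda^{3/2}\eta^2\sqrt d$ in $W_2$. The same holds for the first vector, by taking a limit of Riemann sums. After both replacements, the two vectors differ by $\eta\,\mathsf q(x)$ in $L^2$. ∎

To use Lemma 5.2 we need a bound on Fisher information. It follows from the shift coupling of Wang (2014).

**Lemma 5.4.** *From any initial law, the law $\rho$ of the diffusion at a time $0<t\le1$ satisfies $J(\rho)\le8d/t$.*

**Proof.** For a vector $a$, the process $X_v+va/t$, $v\le t$, solves the diffusion equation with an extra drift of norm at most $2|a|/t$. Girsanov's bound gives
$$\int\big(\sqrt{\rho(x-a)}-\sqrt{\rho(x)}\big)^2\mathrm dx\le\mathrm{KL}\big(\rho(\cdot-a)\,\|\,\rho\big)\le2|a|^2/t.$$
Let $a\to0$ along each coordinate axis and sum. ∎

### 5.2 Proof of Theorem 2.1

We combine the local errors by means of an auxiliary process, as in Altschuler and Chewi (2024).

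**The coupling.** Put $t_i=i\eta$ and fix a Brownian motion $W$. On $[t_i,t_{i+1})$, let $\bar X$ be the diffusion driven by $W$ and started at the iterate $x_i$. Draw $x_{i+1}$, using independent randomness, so that given the past it is optimally coupled to $\bar X_{t_{i+1}-}$. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). The sequence $(x_i)$ then has the law of the algorithm. Define
$$\mathrm dY=\big(b(Y)+u\big)\,\mathrm dt+\mathrm dW,\qquad u=-3(Y-\bar X),\qquad Y_0=x_0.$$

Put $D_i=Y_{t_i}-x_i$. Within a step the noise cancels in $Y-\bar X$, and $|Y-\bar X|$ decays at rate at least $2$. So $D^-=Y_{t_{i+1}}-\bar X_{t_{i+1}-}$ satisfies
$$|D^-|\le e^{-2\eta}|D_i|,\qquad|D^--D_i|\le4\eta|D_i|.$$
Condition on the past at time $t_i$, and evaluate $\mathsf m,\mathsf w$ at $x_i$. For $\eta\le1/8$,
$$\begin{aligned}\mathbb E_i|D_{i+1}|^2&\le e^{-4\eta}|D_i|^2+2|D_i|(\mathsf m+4\eta\mathsf w)+\mathsf w^2\\&\le(1-\eta)|D_i|^2+\mathsf m^2/\eta+3\mathsf w^2 .\end{aligned}$$
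Let $E=\sum_{i<n}\mathbb E[\mathsf m(x_i)^2/\eta+3\mathsf w(x_i)^2]$, which is finite. Summing the recursion gives
$$\eta\sum_{i<n}\mathbb E|D_i|^2\le E,\qquad\mathbb E\int_0^T|u|^2\le9E,\qquad\mathbb E|D_I|^2\le E\tag{6}$$
for every stopping time $I\le n$. By Girsanov's bound, $\mathrm{KL}(Y\|X)\le9E/2$. It remains to show that $E\le C\mathcal E$.

**The size of the drift.** Apply Itô's formula to mollifications of $V$, using $V\ge0$ and $\Delta V\le d$. This gives
$$\mathbb E\int_0^T|b(Y)|^2\le2V(x_0)+dT+9E.$$
For $t\in[t_i,t_{i+1})$ we have $|b(x_i)|\le|b(Y_t)|+|D_i|+|\bar X_t-x_i|$. Put $M=\beta F_0+dT$. For small $\eta$, (5) and (6) yield
$$\eta\sum_{i<n}\mathbb E|b(x_i)|^2\le C(M+E).\tag{7}$$
For SGLD, Lemma 5.3 now gives $E\le C\eta^2(M+E)+C\eta T(d+s^2)$. This proves the claim for SGLD.

**The quadrature error.** For $1\le i<n$, put $v_i=\min(1,t_i)$. Let $\tilde x_i$ be the value at time $t_i$ of the diffusion driven by $W$ and started from $Y_{t_i-v_i}$ at time $t_i-v_i$. By Lemma 5.4, its law has Fisher information at most $8d/v_i$. Grönwall's inequality gives $|\tilde x_i-Y_{t_i}|\le e\int_{t_i-v_i}^{t_i}|u|$. Hence, by (6),
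$$\eta\sum_{1\le i<n}\mathbb E|\tilde x_i-x_i|^2\le CE.$$
Apply Lemma 5.2 to the law of $\tilde x_i$, and transfer the bound to $x_i$ using the Lipschitz continuity of $\mathsf q$ and $b$. For $i=0$ use $\mathsf q\le(\Lambda+1)\sqrt{\eta d}$. Since $\eta\sum_i1/v_i\le T+C\log(1/\eta)$, (7) gives
$$\eta^2\sum_{i<n}\mathbb E\,\mathsf q(x_i)^2\le C\Lambda^2\big(\eta^3M+\eta^3d\log(1/\eta)+\eta E\big).$$
Combining this with Lemma 5.3 and (7),
$$E\le C\Lambda^3\big(\eta^3M+\eta Ts^2+\eta E\big).$$
For $\eta\le c$ we have $C\Lambda^3\eta\le1/2$. So the last term can be absorbed, and $E\le C\mathcal E$. ∎

### 5.3 Proof of Theorem 2.2

For Algorithm 1, choose $\eta=T/n$ with $1/\eta$ a large constant multiple of $H\log^3H$, up to rounding. For SGLD, choose $1/\eta$ a large constant multiple of the parenthesis in its bound. In both cases the query count is as stated. Moreover $\eta\le c_0$ and $E\le c_0K$, where the constant $c_0$ is as small as we wish.

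Let $\tau$ be the first time at which $V(Y_t)\le\beta\epsilon/2$. The data-processing inequality for relative entropy gives
$$\mathbb P(\tau>T)\le\frac{\mathrm{KL}(Y\|X)+\log2}K\le\frac15 .$$
Put $I=\min(n,\lceil\tau/\eta\rceil)$, which is a stopping time. On $\{\tau\le T\}$ we have $|b(Y_\tau)|^2\le\beta\epsilon$. Apply Grönwall's and Doob's inequalities after time $\tau$, and use (6). Since $d$ and $K$ are at most $\beta\epsilon$,
$$\mathbb E\big[|x_I-Y_\tau|^2;\,\tau\le T\big]\le C(\eta^2\beta\epsilon+\eta d+E)\le Cc_0\beta\epsilon .$$
By Markov's inequality, with probability at least $3/4$ we have both $\tau\le T$ and $|x_I-Y_\tau|\le0.4\sqrt{\beta\epsilon}$. On that event $\sqrt{2V(x_I)}\le1.4\sqrt{\beta\epsilon}$, so $F(w_I)\le2\epsilon$. ∎

## 6 Proof of the Lower Bound

We construct a function $V$ in convenient units and rescale it at the end. The notation is independent of Section 5.

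### 6.1 The Hard Function

Take a complete binary tree of height $m$, with $N=2^{m+1}-1$ nodes. Number the nodes in post-order: left subtree, right subtree, root. Let $h_j$ be the height of node $j$, and let $\pi(j)>j$ be its parent. The children of an internal node $j$ are $j-2^{h_j}$ and $j-1$. Write $i\to j$ if $j=i+1$ or if $j$ is a child of $i$.

Each node has a block of coordinates $z_j\in\mathbb R^k$, where $k\ge C\log(2N)$. We will fix a small universal constant $\gamma\le1/2$, and then a smaller one $\nu$. We then put $n_0=C_0k$ for a large universal integer $C_0$. Define
$$a_j=8\cdot2^{h_j/2},\qquad n_j=n_02^{h_j},\qquad R_j=4n_ja_j,\qquad R=R_N=32n_08^{m/2}.$$

**The random data.** The *keys* $u_j$ are independent and uniform on $\{\pm k^{-1/2}\}^k$. Each node $i<N$ also has *cells* $\omega_{i,l}\in\{\pm k^{-1/2}\}^k$ for $n_i\le l<2n_i$. Given the keys, all coordinates of all cells are independent, and $\mathbb E\,\omega_{i,l}=u_{\pi(i)}/a_i$.

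Call the data *balanced* if, for each $i$, every partial sum over $l$ of $\omega_{i,l}-u_{\pi(i)}/a_i$ has norm at most $\nu n_i/a_i$. By Pinelis's inequality, this fails with probability at most $2Ne^{-\nu^2n_0/512}\le1/100$.

**The function.** Fix the following smooth functions.

- $g$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\vartheta$ takes values in $[0,4]$ and has $0\le\vartheta'\le1$. Also $\vartheta'=1$ on $[-1,1]$ and $\vartheta'=0$ outside $[-2,2]$.
- $\chi$ takes values in $[0,1]$, is supported in $(0,1)$, and has integral $1/2$.
- $\Theta(z)=z/\sqrt{1+|z|^2}$. Its derivative satisfies $\|\nabla\Theta\|\le1$ and $\|\nabla\Theta(z)-I\|\le C\min(|z|,1)$.

Writing $v^+=\max(v,0)$, put
$$r_j(z_j)=\langle u_j,z_j\rangle-\tfrac12|z_j|,\qquad\psi_j(r)=\int_0^r8\min(v^+,R_j)\,\mathrm dv,$$
$$\xi_i(r)=\sum_l\chi(r/a_i-l)\,\omega_{i,l},\qquad\bar\xi_i(r)=\sum_l\chi(r/a_i-l).$$
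The last two functions are supported in $[R_i/4,R_i/2]$, which we call the *zone* of node $i$. Define
$$\begin{aligned}V(z)={}&\sum_j\Big(\tfrac12|z_j|^2-\psi_j(r_j)\Big)-\vartheta(\langle u_1,z_1\rangle)-\sum_{i\to j}g(r_i)\,\vartheta(\langle u_j,z_j\rangle)\\&-\gamma\sum_{i<N}a_i^2\,\big\langle\xi_i(r_i),\Theta(z_{\pi(i)}/a_i)\big\rangle .\end{aligned}\tag{8}$$
A term that contains $r_i$ has *source* $i$. Its value and gradient vanish wherever $r_i\le0$.

**Lemma 6.1.** *The following hold for a universal constant $L_0\ge1$.*

*(a) $V$ is $L_0$-smooth, and $|\nabla_jV(z)-\nabla_jV(z')|\le L_0\max_i|z_i-z_i'|$.*

*(b) We have*
$$-\nabla_jV=-z_j+\mu_j\nabla r_j+\kappa_ju_j+e_j,\tag{9}$$
*where*
$$\kappa_j=\vartheta'(\langle u_j,z_j\rangle)\Big(\mathbf 1_{j=1}+\sum_{i\to j}g(r_i)\Big),\qquad e_j=\gamma\sum_{\pi(i)=j}a_i\nabla\Theta(z_j/a_i)\,\xi_i(r_i).$$
*The scalar $\mu_j$ vanishes when $r_j\le0$, and*
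$$\mu_j\ge7\min(r_j^+,R_j),\qquad|\mu_j-8\min(r_j^+,R_j)|\le Ca_j.$$
*Each of the four terms in (9) obeys the Lipschitz bound in (a). Also $|e_j|\le a_j$ and $|\nabla_jV-z_j|\le CR_j$.*

*(c) $V(0)-\min V\le6R^2$. If $r_N(z_N)\le0$, then $V(z)-\min V>3R^2$. If $|z_j-4R_ju_j|\le2$ for all $j$, then $V(z)-\min V\le CkN$.*

**Proof.** (a) Where $r_j>0$ we have $|z_j|\ge2r_j$. There $|\nabla r_j|\le3/2$ and $\|\nabla^2r_j\|\le1/(4r_j)$. It follows that $\psi_j(r_j)$ and $g(r_j)$ have $C$-Lipschitz gradients. The derivatives of order $v\le2$ of $\xi_i(r_i)$ and of $\Theta(\cdot/a_i)$ are bounded by $Ca_i^{-v}$. So every term of (8) has a $C$-Lipschitz gradient. Each term involves at most two blocks, and each block occurs in boundedly many terms.

(b) Differentiate (8). The coefficient $\mu_j$ is $\psi_j'(r_j)$ plus two contributions. The first comes from $g'$ and lies in $[0,C]$. The second comes from $\xi_j'$, has size at most $Ca_j$, and vanishes outside the zone. Inside the zone $r_j\ge n_ja_j$, so this contribution has size at most $r_j$ once $C_0$ is large.

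(c) Let $V_0$ be the first sum in (8). Since $r_j\le|z_j|/2$, its $j$th summand has minimum $-4R_j^2$, attained at $4R_ju_j$. That summand is nonnegative when $r_j\le0$. Summing over heights gives $\sum_jR_j^2\le\frac43R^2$ and
$$|V-V_0|\le CN+\sum_ia_i^2\le CkN.$$
For large $C_0$, the right side is at most $R^2/10$. These facts and the smoothness of $V_0$ give all three claims. ∎

### 6.2 The Diffusion Succeeds

We first show that every slightly perturbed gradient flow converges.

**Lemma 6.2.** *Suppose the data are balanced, and let $T_V=C\log^2R$ with $C$ large. Let $y$ be an absolutely continuous curve such that, for all $j$,*
$$|y_j(0)|\le R^2,\qquad|\dot y_j+\nabla_jV(y)|\le\nu\ \text{ on }[0,T_V].$$
*Then $|y_j(T_V)-4R_ju_j|\le1$ for all $j$.*

**Proof.** For a vector $x$ in block $j$, write $p(x)=\langle u_j,x\rangle$ and $q(x)=|x-p(x)u_j|$. Note that $\nabla r_j(x)=u_j-x/(2|x|)$. Differential inequalities below hold almost everywhere.

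*Step 1: each zone is crossed at a regular speed.* By (9) and $\mu_j\ge0$,
$$\tfrac{\mathrm d}{\mathrm dt}q(y_j)\le-q(y_j)+a_j+\nu,\qquad\tfrac{\mathrm d}{\mathrm dt}|y_j|\le-|y_j|+CR_j.$$
So from time $t_0=2\log R$ on, we have $q(y_j)\le2a_j$ and $|y_j|\le CR_j$.

Suppose $t\ge t_0$ and $r_j\in[R_j/8,R_j]$. Then $p(y_j)>0$ and $|y_j|\ge n_ja_j$, so $|\nabla r_j|^2=\frac14+O(1/n_j)$. Since $\langle\nabla r_j,y_j\rangle=r_j$, (9) gives
$$\dot r_j=-r_j+8r_j|\nabla r_j|^2+O(a_j)=r_j\big(1+O(1/n_j)\big).\tag{10}$$
Thus after $t_0$, the value $r_j$ lies in the zone during at most one time interval. It increases during that interval, which has length at most one. Over a full crossing,
$$\int\bar\xi_j(r_j)\,\mathrm dt\ge\frac12\int\bar\xi_j(r)\,\frac{\mathrm dr}r\ge\frac18.\tag{11}$$

*Step 2: the noise in the cells averages out.* For $i<N$ and $t\ge t_0$, put
$$f_i(r)=a_i\xi_i(r)-\bar\xi_i(r)u_{\pi(i)},\qquad M_i(t)=\gamma\int_{t_0}^tf_i\big(r_i(y_i(v))\big)\,\mathrm dv.$$
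By (10), replacing $\mathrm dv$ by $\mathrm dr/r$ changes this integral by at most $Ca_i/n_i\le\nu$. By balance, the antiderivative of $f_i$ that vanishes at zero is bounded by $\frac12a_i^2\cdot\nu n_i/a_i$. Integrating by parts, and using $r\ge n_ia_i$ in the zone, we get $|M_i(t)|\le C\nu$.

Put $\tilde y_j=y_j-\sum_{\pi(i)=j}M_i$. Then $|\tilde y_j-y_j|\le C\nu$. By Lemma 6.1(b),
$$\dot{\tilde y}_j=-\tilde y_j+(\mu_j\nabla r_j)(\tilde y)+\big(\kappa_j(\tilde y)+P_j\big)u_j+\tilde e_j,\tag{12}$$
where
$$P_j=\gamma\sum_{\pi(i)=j}\bar\xi_i\big(r_i(y_i)\big)\ge0,\qquad|\tilde e_j|\le C\gamma\min(|\tilde y_j|,a_j)+C\nu.$$

*Step 3: a scalar inequality for each block.* The function $S=p-2q$ is positively homogeneous and $3$-Lipschitz. It satisfies $S(x)\le|x|$ and $S(x+vu_j)=S(x)+v$. So (12) shows that $S_j=S(\tilde y_j)$ obeys
$$\dot S_j\ge-S_j+\tfrac12\mu_j+\kappa_j+P_j-3|\tilde e_j|.$$
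In this step, $p,q,r_j,\mu_j,\kappa_j$ are evaluated at $\tilde y$. If $p\ge q$, then $r_j\ge(p-q)/2$. Hence
$$\tfrac12\mu_j\ge\tfrac74\min\big((p-q)^+,2R_j\big).$$

Call $j$ *prompted* if $j=1$, or if $r_i\ge2$ for some $i\to j$. We claim that whenever $S_j\le3R_j$,
$$\dot S_j\ge\tfrac1{10}|S_j|+\tfrac1{10}\mathbf 1\{j\text{ is prompted}\}+P_j-C_1\nu,\tag{13}$$
where $C_1$ does not depend on $\nu$. There are two cases.

- Suppose $p-q\le2R_j$. Then $-S_j+\frac12\mu_j\ge q+\frac34|p-q|\ge\frac12|\tilde y_j|$. Fix $\gamma$ so small that $3|\tilde e_j|\le\frac1{10}|\tilde y_j|+C\nu$. What remains is $\frac25|\tilde y_j|\ge\frac1{10}|S_j|+\frac1{10}|\tilde y_j|$. If $j$ is prompted, then either $|\tilde y_j|\ge1$ or $\kappa_j\ge1$. This gives (13).
- Suppose $p-q>2R_j$. For large $C_0$ we have $3|\tilde e_j|\le R_j/10$. Then $\dot S_j-P_j\ge3.4R_j-S_j\ge\frac1{10}|S_j|+\frac1{10}$.

Put $\theta=20C_1\nu$. Call $j$ *lit* if $S_j\ge\theta$, and *saturated* if $S_j\ge3R_j$. Fix $\nu$ small enough that $3\theta<\min(\gamma/8,1/20)$ and $|\tilde y_j-y_j|\le1$. By (13), we have $\dot S_j\ge|S_j|/20$ whenever $|S_j|\ge\theta$ and $S_j\le3R_j$. With $\tau=C\log R$ and $t_1=t_0+\tau$, this has four consequences.

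1. From time $t_1$ on, $S_j\ge-\theta$ for every $j$.
2. A lit node stays lit. It becomes saturated within time $\tau$, and then stays saturated.
3. After $t_1$, a node that is prompted for one unit of time is lit at the end of that unit.
4. If a node fully crosses its zone after $t_1$, its parent is lit at the end of the crossing. This uses (11).

A saturated node has $r_j(y_j)>R_j$, so it is above its zone. It also prompts every node to which it points. An unlit node has $r_j(y_j)\le p(y_j)\le5a_j$ by Step 1, so it is below its zone.

*Step 4: all nodes become saturated.* Suppose the root is unlit at time $t_1$. Let $j$ be the smallest index such that $j,j+1,\dots,N$ are all unlit at that time. Either $j=1$ or $j-1$ is lit. So $j$ is lit by time $t_1+\tau+1$.

At time $t_1$, node $j$ and all its ancestors are below their zones. Within time $\tau$ of being lit, each of them has therefore completed a full crossing, and its parent is lit. So the root is lit by time $t_1+C(m+1)\tau$.

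Each saturated node prompts its children. After a further time $C(m+1)\tau$, all nodes are therefore saturated.

*Step 5: convergence.* Once all nodes are saturated, $\nabla_jV(y)=y_j-8R_j\nabla r_j(y_j)$. This is the gradient of the $1$-strongly convex function $\frac12|x|^2-8R_jr_j(x)$, whose minimizer is $4R_ju_j$. Hence
$$\tfrac{\mathrm d}{\mathrm dt}|y_j-4R_ju_j|\le-|y_j-4R_ju_j|+\nu.$$
A further time $C\log R$ brings every block within distance one of its minimizer. Since $m+1\le C\log R$, the total time is at most $C\log^2R$. ∎

**Lemma 6.3.** *Suppose the data are balanced and $\beta'\ge C_2kK$ for a large universal constant $C_2$. Run $\mathrm dz=-\nabla V(z)\,\mathrm dt+\sqrt{2/\beta'}\,\mathrm dB$, and fix any time $t\ge\log(1+|z(0)|)$. With probability at least $1-\frac12e^{-K}$,*
$$V(z(t+T_V))-\min V\le CkN.$$

**Proof.** Let $\mathrm d\zeta=-\zeta\,\mathrm dt+\sqrt{2/\beta'}\,\mathrm dB$ with $\zeta(0)=0$. Lemma 6.1(b) and variation of constants give $|z_j(t)|\le1+CR+|\zeta_j(t)|$. So all blocks have norm at most $R^2$ at time $t$, except with probability $Ne^{Ck-c\beta'}$.

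Restart $\zeta$ from zero at time $t$. Apply Gaussian tail bounds to the Brownian increments on unit time intervals. They show that $\max_j|\zeta_j|\le\nu/(L_0+1)$ for the next $T_V$ units of time, except with probability $N(T_V+1)e^{Ck-c\beta'}$.

On these events, $y=z-\zeta$ satisfies the hypotheses of Lemma 6.2, by Lemma 6.1(a). Lemma 6.1(c) then gives the conclusion. Since $\log(NT_V)\le Ck$, the two failure probabilities sum to at most $\frac12e^{-K}$. ∎

### 6.3 Algorithms Fail

A query $z$ *touches* node $j$ if $r_j(z_j)>0$. By Hoeffding's inequality, a query that is independent of $u_j$ touches $j$ with probability at most $e^{-k/8}$. We will also use the Cauchy–Schwarz bound
$$\mathbb P(A)\le\Big(\mathbb E_0\big[(\mathrm d\mathbb P/\mathrm d\mathbb P_0)^2\big]\;\mathbb P_0(A)\Big)^{1/2}.\tag{14}$$
In this subsection, probabilities include the random data and are not conditioned on balance.

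**Lemma 6.4.** *An algorithm with exact values and gradients of $V$ touches the root within $N$ queries with probability at most $1/100$.*

**Proof.** Fix the algorithm's own randomness. Consider a simulated run in which query $t$ is answered after deleting from (8) all terms with source $i\ge t$. Suppose that, for every $j$, none of the first $j$ simulated queries touches $j$. Then every deleted term vanishes to first order at the query concerned. So the simulated and true runs agree for $N$ queries, and the root is not touched.

Fix $j$. Condition on all keys other than $u_j$, and on all cells other than those of the children of $j$. The first $j$ simulated queries are determined by the first $j-1$ answers. These answers use no term with source greater than $j-2$.

If $j=1$, there are no such answers. If $j>1$, the key $u_j$ appears explicitly only in terms with source $j-1$, $j$ or $\pi(j)$, and these have been deleted. So if $j$ is a leaf, the queries are independent of $u_j$.

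If $j$ is internal, the answers also depend on the cells of its left child $i=j-2^{h_j}$. The term containing these cells is present in fewer than $2^{h_j}$ of the answers, and each answer reads at most one cell. The cells are independent and identically distributed given $u_j$. We can therefore generate them in the order in which they are first read, from a list of $2^{h_j}$ samples.

Under $\mathbb P_0$, let this list be uniform and independent of $u_j$. The likelihood ratio has second moment
$$(1+a_i^{-2})^{k2^{h_j}}\le e^{k/32}.$$
By (14), one of the first $j$ simulated queries touches $j$ with probability at most $\sqrt N\,e^{-3k/64}$. Sum over $j$ and use $k\ge C\log(2N)$. ∎

**Lemma 6.5.** *Suppose the oracle returns $\nabla V$ with independent $N(0,s^2I_k/k)$ noise added to block $1$. Let $1\le Q\le s^2/32$ and $k\ge C\log(2QN)$. An algorithm touches some node within $Q$ queries with probability at most $1/100$.*

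**Proof.** Until a node is touched, the answer at $z$ is $z$ plus noise, shifted in block $1$ by $-\vartheta'(\langle u_1,z_1\rangle)u_1$. Let $\mathbb P$ describe the run in which every answer has this form. Let $\mathbb P_0$ describe the run without the shift. Under $\mathbb P_0$, the queries are independent of the keys.

The shift has norm at most one. Conditioning on one answer at a time, the likelihood ratio has second moment at most $e^{Qk/s^2}\le e^{k/32}$. By (14), the probability of touching a node is at most $\sqrt{QN}\,e^{-3k/64}$. ∎

### 6.4 Proof of Theorem 2.3

Take $k=\lceil C\ell\rceil$. Let $m\ge0$ be the largest integer for which
$$\beta':=\frac{\beta F_0}{6R^2}\ge C_2kK.$$
It exists because $\Gamma\ge C\ell^3$. Since $R^2=1024C_0^2k^28^m$, we have
$$\beta'\le8C_2kK,\qquad c\,\Gamma^{1/3}\le Nk\le\Gamma^{1/3}\le d,\qquad\log R\le C\ell .$$
Put $A=F_0/(6R^2)=\beta'/\beta$. Write $w=\sqrt{L_0A}\,(z,z')$ with $z\in\mathbb R^{Nk}$ and $z'\in\mathbb R^{d-Nk}$, and define
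$$F(w)=A\big(V(z)-\min V+\tfrac12|z'|^2\big).$$
By Lemma 6.1, $F$ is $1$-smooth, $\min F=0$ and $F(0)\le F_0$. The same lemma gives $\langle z,\nabla V(z)\rangle\ge\frac12|z|^2-CR^2$. This proves item 1.

Suppose the data are balanced. After rescaling time by $L_0$, the diffusion (2) becomes the diffusion of Lemma 6.3 in $z$, together with an Ornstein–Uhlenbeck process in $z'$. Apply that lemma with $t=\log(1+|(z(0),z'(0))|)$. At time $t+T_V$, a Gaussian tail bound gives
$$\tfrac A2|z'|^2\le A+C(d+K)/\beta$$
with probability at least $1-\frac12e^{-K}$. So with probability at least $1-e^{-K}$, at that time,
$$F\le CkNA+C(d+K)/\beta\le C\big(\ell F_0\Gamma^{-2/3}+d/\beta\big)\le\epsilon .$$
The elapsed time in (2) is $L_0(t+T_V)\le T_w$. This proves item 2.

Finally, use the oracle of Lemma 6.5 with $s^2=L_0\sigma^2/A$. In the units of $F$, its noise has variance $\sigma^2$. An algorithm with exact gradients can simulate this oracle, so Lemma 6.4 also applies. Put
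$$Q=\max\big(N,\lfloor s^2/32\rfloor\big)\ge\frac c\ell\Big(\Gamma^{1/3}+\frac{\beta\sigma^2}K\Big).$$
Our choice of $k$ ensures $k\ge C\log(2QN)$. By Lemma 6.4 or Lemma 6.5, the root is touched within $Q$ queries with probability at most $1/100$.

The data are balanced with probability at least $99/100$. So for some balanced realization, the algorithm touches the root with probability at most $1/10$. By Lemma 6.1(c), every query that misses the root has $F>3AR^2=F_0/2$. This proves item 3. ∎

## References

- J. M. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. arXiv preprint, 2024.
- D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Y. Cao, J. Lu, and L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. *Communications in Mathematical Sciences*, 2021.
- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
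- A. Y. Chen, A. Sekhari, and K. Sridharan. Langevin dynamics: A unified perspective on optimization via Lyapunov potentials. arXiv preprint, 2024.
- F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- J. M. C. Clark and R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.
- A. Das, D. Nagaraj, and A. Raj. Utilising the CLT structure in stochastic gradient based sampling. *COLT*, 2023.
- A. M. Davie. KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications*, Springer, 2014.
- C. De Sa, S. Kale, J. D. Lee, A. Sekhari, and K. Sridharan. From gradient flow on population loss to learning with stochastic gradient descent. *NeurIPS*, 2022.
- O. Elkabetz and N. Cohen. Continuous vs. discrete optimization of deep neural networks. *NeurIPS*, 2021.
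- W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
- S. Heinrich and B. Milla. The randomized complexity of initial value problems. *Journal of Complexity*, 2008.
- S. Kandasamy and D. Nagaraj. The Poisson midpoint method for Langevin dynamics. *NeurIPS*, 2024.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2013.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. *COLT*, 2017.
- R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
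- R. Srinivasan and D. Nagaraj. Poisson midpoint method for log concave sampling: Beyond the strong error lower bounds. arXiv preprint, 2025.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Annals of Probability*, 2014.
- Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.
- Z. Zou and M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.
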